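\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\IRKA}{\textsf{\small IRKA}}
\newcommand{\SSS}{\textsf{\small SSS}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bs}{\bm{s}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}[section]

\title{The Attainable Convergence Factors of the\\ Iterative Rational Krylov Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stable single-input-single-output state-space-symmetric systems, Flagg,
Beattie and Gugercin showed that the Jacobian of the Iterative Rational Krylov
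Algorithm (\IRKA) has its eigenvalues in $(0,1)$ at nondegenerate local
minimizers of the $\Htwo$ error. We determine exactly which eigenvalues can
occur for this class. A list $\rho_1\ge\dots\ge\rho_r$ occurs at a fixed point
of some system with condition number $\kappa$ if and only if
$2>\rho_1>\dots>\rho_r>0$ and $\kappa$ is at least the squared norm of an
explicit matrix built from the list. It follows that the supremum of $\rho_j$
is twice the $j$th Zolotarev number. If $\kappa$ is unrestricted, every
strictly decreasing list in $(0,1)$ occurs at a unique global minimizer. We
also show that every fixed point of every such system satisfies
$\rho_1\ge4\sigma_{r+1}/((1+\kappa)\sigma_r)$, where the $\sigma_k$ are the
Hankel singular values, and that the constant is best possible for all $r$ and
$\kappa$.
\end{abstract}

\section{Introduction}

Let a stable linear system with one input and one output be given by
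\begin{equation}\label{sys}
\dot{\bm x}(t)=\bm A\bm x(t)+\bm b\,u(t),\qquad y(t)=\bm c^T\bm x(t),
\end{equation}
with $\bm A\in\mathbb R^{n\times n}$ and $\bm b,\bm c\in\mathbb R^n$. We
identify it with its transfer function $H(s)=\bm c^T(s\bm I-\bm A)^{-1}\bm b$.
For $r<n$, the $\Htwo$ model reduction problem asks for a real stable system
$H_r$ of order at most $r$ that minimizes
\begin{equation}\label{h2}
\|H-H_r\|^2=\frac1{2\pi}\int_{-\infty}^\infty|H(\mathrm i\omega)-H_r(\mathrm i\omega)|^2\,\mathrm d\omega .
\end{equation}
A minimizer with simple poles matches $H$ and $H'$ at the negatives of its own
poles \cite{ML}. The Iterative Rational Krylov Algorithm (\IRKA) of Gugercin,
Antoulas and Beattie \cite{GAB} seeks such a model by iteration.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{One step of \IRKA.} The input is a vector of shifts $\bs=(s_1,\dots,s_r)$.
\begin{enumerate}
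\item Let the columns of $\bm V_r$ and $\bm W_r$ be $(s_i\bm I-\bm A)^{-1}\bm b$
and $(s_i\bm I-\bm A^T)^{-1}\bm c$.
\item Form $H_r(s)=\bm c^T\bm V_r\,(s\bm W_r^T\bm V_r-\bm W_r^T\bm A\bm V_r)^{-1}\bm W_r^T\bm b$.
\item Return the vector $\lambda(\bs)$ of the negatives of the poles of $H_r$.
\end{enumerate}
\end{minipage}}
\end{center}

Near a fixed point, the iteration is governed by the eigenvalues of the Jacobian
of $\lambda$. We call them the \emph{convergence factors} of the fixed point.
Building on the Jacobian and Hessian formulas of Krajewski \emph{et al.}
\cite{KLRV}, Flagg, Beattie and Gugercin located them for symmetric systems.

\begin{thm}[\cite{FBG}]\label{thm:FBG}
Let \eqref{sys} be minimal, with $\bm A=\bm A^T$ and $\bm c=\bm b$. At a local
minimizer of \eqref{h2} with positive definite Hessian, all convergence factors
lie in $(0,1)$. Such a minimizer therefore attracts \IRKA\ locally.
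\end{thm}

The statement in \cite{FBG} covers all local minimizers, but its proof uses the
definiteness of the Hessian; see Remark~\ref{rem:deg}. The theorem does not say
how the factors can be distributed, what a bound on the condition number of
$\bm A$ adds, or how fast \IRKA\ can be on a given system.

Later work has related \IRKA\ to pole placement \cite{BDG} and to Riemannian
gradient descent \cite{MBDG}. The closest quantitative results known to us come
from approximation theory, where symmetric systems appear as Markov functions.
Baratchart and Wielonsky \cite{BW} proved that the stationary point is unique in
every order if the poles lie in an explicit small interval. Baratchart, Stahl
and Wielonsky proved uniqueness in large orders for measures of Szeg\H{o} type,
under further hypotheses \cite{BSW2}, and gave examples of nonuniqueness
\cite{BSW1}. In our terms the uniqueness proofs give sufficient conditions for
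all factors to be less than one. We know of no earlier description of the
attainable factors, and of no earlier lower bound for them other than
positivity.

In this paper we give both, for the class of Theorem~\ref{thm:FBG}.
Theorem~\ref{thm:main} describes by a single inequality all lists of factors
that occur at a given condition number. Corollary~\ref{cor:zol} derives from it
the sharp bound for each factor and the possible Morse indices of stationary
points. Theorem~\ref{thm:global} shows that, if the condition number is
unrestricted, the only thing that can be added to the conclusion of
Theorem~\ref{thm:FBG} is that the factors are distinct, even at a unique global
minimizer. Theorem~\ref{thm:hankel} bounds each factor of a given system from
below, with the best constant, by its Hankel singular values. All these results
concern the behavior of \IRKA\ near its fixed points.

\section{State-Space-Symmetric Systems}

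\begin{dfn}
We call \eqref{sys} an \SSS\ (state-space-symmetric) system if it is stable and
minimal, $\bm A=\bm A^T$, and $\bm c=\bm b$. Its \emph{condition number} is
$\kappa=\|\bm A\|\,\|\bm A^{-1}\|$, in the spectral norm.
\end{dfn}

Diagonalizing $\bm A$ shows that these are the systems
\[
H(s)=\sum_{l=1}^n\frac{\mu_l}{s+x_l}=\int\frac{\mathrm d\mu(x)}{s+x},\qquad
0<x_1<\dots<x_n,\quad\mu_l>0,
\]
and that $\kappa=x_n/x_1$. We always assume $1\le r<n$. We work in the real
Hardy space $\Htwo$, in which $\langle f,1/(s+x)\rangle=f(x)$ for $x>0$. With a
vector $\bs$ of positive shifts we associate
\begin{gather*}
p(x)=\prod_{i=1}^r(x-s_i),\qquad q(x)=\prod_{i=1}^r(x+s_i),\qquad B=\frac pq,\\
f_i(x)=\frac{B(x)}{x-s_i},\qquad \K=\{u/q:\ \deg u<r\}.
\end{gather*}
A hat on one of these symbols refers to a second vector $\hat\bs$. The function
$B$ has modulus one on the imaginary axis, and $\K$ is the orthogonal complement
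of $B\Htwo$. For distinct shifts, the $f_i$ form a basis of $\K$. The next facts
are classical; compare \cite{BW}.

\begin{prop}\label{prop:classical}
Let $H$ be \SSS.
\begin{enumerate}
\item[(a)] The entries of $\lambda(\bs)$ are the zeros of the orthogonal
polynomial of degree $r$ for $\mathrm d\mu/q^2$. They are distinct and lie in
$(x_1,x_n)$, and we list them in increasing order. An increasing vector $\bs$ is
a fixed point if and only if
\begin{equation}\label{fix}
\int Bf\dmu=0\qquad\text{for all }f\in\K .
\end{equation}
\item[(b)] The least value of \eqref{h2} among models with denominator $q$ is
\begin{equation}\label{Phi}
\Phi(\bs)=\iint\frac{B(x)B(y)}{x+y}\dmu(x)\dmu(y).
\end{equation}
\item[(c)] A global minimizer of \eqref{h2} exists, and the negatives of the
poles of any global minimizer form a fixed point.
\end{enumerate}
\end{prop}

\begin{proof}
Identify $\mathbb R^n$ with $L^2(\mu)$, so that $-\bm A$ is multiplication by
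$x$ and $\bm b=1$. Then $\bm V_r=\bm W_r$ has range $\K$, and $H_r$ is the
Galerkin model on $\K$. If $\pi$ is the orthogonal polynomial and $\pi(t)=0$,
then $\pi/((x-t)q)$ is a Ritz vector with Ritz value $t$. This gives (a).
Part (b) holds because the projection of $1/(s+x)$ onto $B\Htwo$ is
$B(x)B(s)/(s+x)$.

A global minimizer exists and has order exactly $r$ \cite{Bar}. Let $q$ be its
monic denominator, whose zeros are not yet known to be real. Stationarity says
that $H-H_r$ is orthogonal to $v/q^2$ whenever $\deg v<2r$. Take
$v(s)=q(-s)u(s)$ with $\deg u<r$. Then $v/q^2$ is orthogonal to $H_r$, so
$\int q(-x)u(x)q(x)^{-2}\dmu=0$. Thus $q(-x)$ is the orthogonal polynomial for
$\mathrm d\mu/q^2$, up to sign, and (c) follows.
\end{proof}

Shifts that are merely closed under conjugation also produce a Galerkin model,
so they give no further fixed points.

For a vector $\bm y$ with distinct positive entries, put
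\[
\bm C(\bm y)=\Bigl[\frac1{y_i+y_j}\Bigr],\qquad
\delta_i(\bm y)=2y_i\prod_{k\ne i}\frac{y_i+y_k}{y_i-y_k},\qquad
\bm\Delta=\diag(\delta_i).
\]
The next lemma contains Cauchy's inversion formula and the symmetric case of the
balanced canonical form of Ober \cite{Ober}.

\begin{lemma}\label{lem:cauchy}
(a) The matrix $\bm C=\bm C(\bm y)$ is positive definite, and
$\bm C^{-1}=\bm\Delta\bm C\bm\Delta$.

(b) Let $\bm D$ be a positive diagonal matrix, and let $\bm z$ list the
eigenvalues of $\bm D\bm C(\bm y)\bm D$. Then the $z_i$ are distinct, and there
are an orthogonal $\bm Q$ and a positive diagonal $\bm D'$ such that
\[
\bm Q^T\bm D\bm C(\bm y)\bm D\bm Q=\diag(\bm z),\qquad
\bm Q^T\diag(\bm y)\,\bm Q=\bm D'\bm C(\bm z)\bm D'.
\]
\end{lemma}

\begin{proof}
(a) Use $\bm y$ as the shifts. Then $\bm C$ is the Gram matrix in $\Htwo$ of the
basis $1/(s+y_i)$ of $\K$. It is also the Gram matrix of the $f_i$, since
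$|B|=1$ on the imaginary axis. As $f_i(y_i)=1/\delta_i$ and $f_i(y_j)=0$ for
$j\ne i$, the functions $\delta_if_i$ form the dual basis. Their Gram matrix is
therefore $\bm C^{-1}$.

(b) The matrices $\bm P=\bm D\bm C\bm D$ and $\bm Y=\diag(\bm y)$ satisfy
$\bm Y\bm P+\bm P\bm Y=\bm d\bm d^T$, where $\bm d$ is the diagonal of $\bm D$.
Let $\bm Q$ diagonalize $\bm P$, and put $\bm e=\bm Q^T\bm d$. Then
$\bm Q^T\bm Y\bm Q=[e_ie_j/(z_i+z_j)]$. This matrix is nonsingular, so the $e_i$
are nonzero and the $z_i$ are distinct. Change the signs of the columns of
$\bm Q$ to make $\bm e$ positive.
\end{proof}

\section{The Main Result}

We number the convergence factors, which are real by Lemma~\ref{lem:jac} below,
so that $\rho_1\ge\dots\ge\rho_r$, and we put $\rho_0=2$. When
$2>\rho_1>\dots>\rho_r>0$, define
\begin{equation}\label{kstar}
\bm M=\Bigl[\frac{|\delta_i\delta_j|^{1/2}}{\rho_i+\rho_j}\Bigr]_{i,j=0}^r,
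\qquad \delta_i=\delta_i(\rho_0,\dots,\rho_r),\qquad
\kappa_*(\rho_1,\dots,\rho_r)=\|\bm M\|^2 .
\end{equation}

\begin{thm}\label{thm:main}
Let $r\ge1$, $\kappa>1$ and $\rho_1\ge\dots\ge\rho_r$. The following are
equivalent.
\begin{enumerate}
\item[(i)] Some \SSS\ system with condition number $\kappa$, of any order $n>r$,
has a fixed point of \IRKA\ with convergence factors $\rho_1,\dots,\rho_r$.
\item[(ii)] Some \SSS\ system with condition number $\kappa$ and order $r+1$ has
such a fixed point.
\item[(iii)] $2>\rho_1>\dots>\rho_r>0$ and $\kappa\ge\kappa_*(\rho_1,\dots,\rho_r)$.
\end{enumerate}
The fixed point is a local minimizer with positive definite Hessian if and only
if $\rho_1<1$.
\end{thm}

For example, $\kappa_*(\rho_1)^{1/2}=(\sqrt2+\sqrt{\rho_1})/(\sqrt2-\sqrt{\rho_1})$.
For $r=2$, the factors $(0.5,0.125)$ require $\kappa$ of about $29$, and the
factors $(0.9,0.8)$ require about $8000$.

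The extreme values of the individual factors are given by the Zolotarev numbers
\[
Z_j(\kappa)=\min_{s_1,\dots,s_j>0}\ \max_{1\le x\le\kappa}\ \prod_{i=1}^j
\Bigl(\frac{x-s_i}{x+s_i}\Bigr)^2\le4\exp\Bigl(-\frac{\pi^2j}{\log4\kappa}\Bigr).
\]
They satisfy $\mathfrak m(Z_j(\kappa))=\pi^2j/\mathfrak m(1/\kappa)$, where
$\mathfrak m(k)=\frac\pi2K(\sqrt{1-k^2})/K(k)\le\log(4/k)$ is the decreasing
Gr\"otzsch function and $K$ is the complete elliptic integral; see
\cite[Section~3]{BT}.

\begin{cor}\label{cor:zol}
Fix $r\ge1$ and $\kappa>1$, and consider all fixed points of order $r$ of all
\SSS\ systems with condition number $\kappa$.
\begin{enumerate}
\item[(a)] They satisfy $\rho_{i+j}\le Z_j(\kappa)\rho_i$ for $i\ge0$, $j\ge1$
and $i+j\le r$.
\item[(b)] The supremum of $\rho_j$ is $2Z_j(\kappa)$ for $1\le j\le r$. It is
attained when $j=r$.
\item[(c)] An integer $1\le j\le r$ occurs as the Morse index of \eqref{h2} at
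one of them if and only if $j<\mathfrak m(1/2)\,\mathfrak m(1/\kappa)/\pi^2$. In
particular, the index is always less than $0.204\log4\kappa$.
\end{enumerate}
\end{cor}

The fixed points constructed for Theorem~\ref{thm:main} need not be global
minimizers. That property can be had at the cost of a larger order and condition
number. We do not determine the least condition number that it requires.

\begin{thm}\label{thm:global}
Let $1>\rho_1>\dots>\rho_r>0$. There is an \SSS\ system of order $2r$ for which
\eqref{h2} has a unique global minimizer, and the convergence factors there are
$\rho_1,\dots,\rho_r$.
\end{thm}

The proofs rest on four lemmas. For a fixed point $\bs$, define
\begin{equation}\label{Gdef}
G(s)=\int\frac{B(x)^2}{s+x}\dmu(x),\qquad w_i=\int f_i^2\dmu,\qquad
g_i=\frac{G(s_i)}{w_i}>0,
\end{equation}
and put $\bm W=\diag(w_i)$ and
$\bm P=\diag(g_i)^{1/2}\,\bm C(\bs)\,\diag(g_i)^{1/2}$. The first lemma puts the
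formulas of \cite{KLRV,FBG} in a form that shows the factors to be twice the
Hankel singular values of the auxiliary system $\sum_ig_i/(s+s_i)$.

\begin{lemma}\label{lem:jac}
Let $\bs$ be a fixed point, with reduced model $H_r$.
\begin{enumerate}
\item[(a)] The $f_i$ are orthogonal in $L^2(\mu)$, and
$H_r(s)=\sum_iw_i\delta_i(\bs)^2/(s+s_i)$. Moreover $H-H_r=B^2G$.
\item[(b)] The Jacobian of $\lambda$ is
$\bm J=2\bm W^{-1}\bm C(\bs)\diag(G(s_i))$. It is similar to $2\bm P$.
\item[(c)] The Hessian of \eqref{h2} has one negative eigenvalue for each
$\rho_j>1$, and is singular exactly when some $\rho_j=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\delta_i=\delta_i(\bs)$ and $\bm C=\bm C(\bs)$.

(a) For $i\ne j$ we have $f_if_j\in B\K$, so \eqref{fix} gives orthogonality.
Since $(x-s_i)f_i=B$ is orthogonal to $\K$, the $f_i$ are Ritz vectors. Also
$f_i(f_i-1/\delta_i)\in B\K$, whence
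\begin{equation}\label{intf}
\int f_i\dmu=w_i\delta_i .
\end{equation}
The residue of $H_r$ at $-s_i$ is thus $(\int f_i\dmu)^2/w_i=w_i\delta_i^2$.

For $s>0$, the function $u(x)=(1-B(s)B(x))/(s+x)$ lies in $\K$, because
$B(s)B(-s)=1$. Its residual $1-(s+x)u=B(s)B(x)$ is orthogonal to $\K$. So $u$ is
the Galerkin solution and $H_r(s)=\int u\dmu$. Using \eqref{fix} once more,
\[
H(s)-H_r(s)=B(s)\int B(x)\Bigl(u(x)+\frac{B(s)B(x)}{s+x}\Bigr)\dmu=B(s)^2G(s).
\]

(b) For $\hat\bs$ near $\bs$, the vector $\bm t=\lambda(\hat\bs)$ solves
\[
R_i(\bm t,\hat\bs):=\int\prod_k(x-t_k)\,\frac{p(x)}{x-s_i}\,\frac{\mathrm d\mu}{\hat q(x)^2}=0,
\qquad i=1,\dots,r.
\]
At $\bm t=\hat\bs=\bs$, part (a) gives $\partial\bm R/\partial\bm t=-\bm W$, and
\[
\frac{\partial R_i}{\partial\hat s_j}=-2\int\frac{B^2\dmu}{(x-s_i)(x+s_j)}
=\frac{-2}{s_i+s_j}\Bigl(\int Bf_i\dmu-G(s_j)\Bigr)=\frac{2G(s_j)}{s_i+s_j}.
\]
The implicit function theorem gives $\bm J$, which is diagonally similar to
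$2\bm P$.

(c) By (a), $H-H_r$ is orthogonal to $B^2\Htwo$'s complement, so $H_r$ is
stationary. The cost is a strictly convex quadratic in the residues. Eliminating
them leaves $\Phi$ and does not change the index or nullity of the Hessian. We
have $\partial\hat B/\partial\hat s_i=-\hat B\,[(x-\hat s_i)^{-1}+(x+\hat s_i)^{-1}]$.
Insert this in \eqref{Phi} and symmetrize in $x$ and $y$. The factor $x+y$
cancels, leaving
\[
\frac{\partial\Phi}{\partial\hat s_i}=-2\int\hat f_i\dmu\int\frac{\hat B}{x+\hat s_i}\dmu .
\]
Expand $\hat q/(x+\hat s_i)$ in the basis $p/(x-s_k)$. The last integral becomes
$\sum_kc_{ik}(\hat\bs)R_k(\hat\bs,\hat\bs)$, with
$c_{ik}(\bs)=\delta_k/(s_i+s_k)$. At $\bs$, the map
$\hat\bs\mapsto\bm R(\hat\bs,\hat\bs)$ vanishes and has derivative
$-\bm W(\bm I-\bm J)$. By \eqref{intf} and Lemma~\ref{lem:cauchy}(a),
\[
\nabla^2\Phi(\bs)=2\bm W\bm\Delta\bm C\bm\Delta\bm W(\bm I-\bm J)
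=2\bm W\bigl(\bm C^{-1}-2\diag(g_i)\bigr)\bm W .
\]
This is congruent to $\bm I-2\bm C^{1/2}\diag(g_i)\bm C^{1/2}$, whose
eigenvalues are the $1-\rho_j$.
\end{proof}

The entries of $\bm J$ are positive. Hence, if $\rho_1<1$, an iteration started
close to $\bs$ with all shifts too large keeps a positive error vector. Pairing
that vector with the left Perron vector of $\bm J$ shows that it decays with
asymptotic factor exactly $\rho_1$.

The second lemma is the only place where the interval containing the poles
restricts $\bm P$. Inequalities between symmetric matrices refer to the
semidefinite order.

\begin{lemma}\label{lem:omega}
Let $\alpha=x_1$, $\beta=x_n$ and
$\omega(y)=\dfrac{(y-\alpha)(\beta-y)}{(y+\alpha)(y+\beta)}$. At every fixed
point, $\bm P\le\diag(\omega(s_i))$.
\end{lemma}

\begin{proof}
The poles of $G$ are the $-x_l$ with $B(x_l)\ne0$. They include $-\alpha$ and
$-\beta$, and they have positive residues. So the zeros $-z_k$ of $G$ are simple,
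with $z_k\in(\alpha,\beta)$ and $G'(-z_k)<0$. Therefore
\[
F(s):=\frac1{(s+\alpha)(s+\beta)G(s)}=\sum_k\frac{c(z_k)}{s+z_k},\qquad
c(z)=\frac1{(z-\alpha)(\beta-z)\,|G'(-z)|}>0 .
\]
No $-s_i$ is a pole of $G$, and
\[
G(-s_i)=\int Bf_i\dmu=0,\qquad
|G'(-s_i)|=\sum_{l:\,B(x_l)\ne0}\mu_lf_i(x_l)^2\le w_i .
\]
Thus the $s_i$ are among the $z_k$, and $g_i/\omega(s_i)\le c(s_i)/F(s_i)$. It
follows that
\[
\frac{g_i}{\omega(s_i)}\sum_{j=1}^r\frac{c(s_j)}{s_i+s_j}\le\frac{g_i}{\omega(s_i)}F(s_i)\le c(s_i).
\]
The positive matrix $\diag(g_i/\omega(s_i))\,\bm C(\bs)$ therefore has spectral
radius at most one. It is similar to
$\diag(\omega(s_i))^{-1/2}\bm P\diag(\omega(s_i))^{-1/2}$.
\end{proof}

The third lemma is a case of Bauer's theorem on optimal scaling \cite{Bauer}.

\begin{lemma}\label{lem:bauer}
Let $2=\rho_0>\dots>\rho_r>0$ and $\bm C=\bm C(\rho_0,\dots,\rho_r)$. As $\bm D$
ranges over the positive diagonal matrices, $\cond(\bm D\bm C\bm D)$ takes
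exactly the values in $[\kappa_*,\infty)$.
\end{lemma}

\begin{proof}
Let $\bm S=\diag(\operatorname{sgn}\delta_i)$ and $\bm T=\bm D\bm C\bm D$. By
Lemma~\ref{lem:cauchy}(a),
$\bm T\bm S\bm T^{-1}\bm S=\bm D(\bm C|\bm\Delta|)^2\bm D^{-1}$, which is
similar to $\bm M^2$. Hence $\|\bm T\|\,\|\bm T^{-1}\|\ge\|\bm M\|^2$. Equality
holds for $\bm T=\bm M$, since $\bm M^{-1}=\bm S\bm M\bm S$. Finally,
$\cond(\bm T)$ is continuous in $\bm D$ and is at least the ratio of any two
diagonal entries of $\bm T$, so it is unbounded.
\end{proof}

The fourth lemma builds a system from the function $G$.

\begin{lemma}\label{lem:build}
Let $G(s)=\sum_{l=1}^n\nu_l/(s+x_l)$ with $\nu_l>0$ and $0<x_1<\dots<x_n$. Let
$s_1<\dots<s_r$ satisfy $G(-s_i)=0$, and let $H$ have the residues
$\mu_l=\nu_l/B(x_l)^2$ at the poles $-x_l$.
\begin{enumerate}
\item[(a)] The vector $\bs$ is a fixed point for $H$, the function in
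\eqref{Gdef} is $G$, and $g_i=-G(s_i)/G'(-s_i)$.
\item[(b)] If $n=r+1$, the eigenvalues of
$\bm N=\diag(\nu_l/G(x_l))\,\bm C(\bm x)$ are $1,\rho_1/2,\dots,\rho_r/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\int Bf_i\dmu=G(-s_i)$ and $w_i=-G'(-s_i)$.

For (b), scale $G$ so that $G=q/X$, where $X(s)=\prod_l(s+x_l)$. The positive
vector $\bm\nu$ is an eigenvector of $\bm N$ for the eigenvalue $1$. By the
Perron--Frobenius theorem and Lemma~\ref{lem:cauchy}(b), the other $r$
eigenvalues are distinct and lie in $(0,1)$. It suffices to show that each such
eigenvalue $\tau$ is an eigenvalue of $\diag(g_i)\bm C(\bs)$.

Given $\bm v\in\mathbb R^{r+1}$, write $\sum_lv_l/(s+x_l)=u(s)/X(s)$ with
$\deg u\le r$. Then $v_l=u(-x_l)/X'(-x_l)$ and $\nu_l=q(-x_l)/X'(-x_l)$. So
$\bm N\bm v=\tau\bm v$ is equivalent to
\begin{equation}\label{eig}
u(x_l)\,q(-x_l)=\tau\,u(-x_l)\,q(x_l),\qquad l=1,\dots,r+1 .
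\end{equation}
For an eigenvector there is thus a polynomial $m$ of degree less than $r$ with
\[
u(s)q(-s)-\tau u(-s)q(s)=X(-s)m(s).
\]
If $m$ were zero, replacing $s$ by $-s$ would give $(1-\tau^2)u(s)q(-s)=0$. So
$m\ne0$. Evaluating at $s_i$ and at $-s_i$ gives
$X(-s_i)m(s_i)=-\tau X(s_i)m(-s_i)$.

Write $m/q=\sum_im_i/(s+s_i)$, where $m_i=m(-s_i)/q'(-s_i)$. By (a),
$g_i=-q(s_i)X(-s_i)/(X(s_i)q'(-s_i))$. Therefore
\[
g_i\sum_j\frac{m_j}{s_i+s_j}=g_i\frac{m(s_i)}{q(s_i)}
=-\frac{X(-s_i)m(s_i)}{X(s_i)q'(-s_i)}=\tau m_i .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
The last assertion is Lemma~\ref{lem:jac}(c), and (ii) implies (i). Put
$\tau_j=\rho_j/2$ and $\bm\tau=(\tau_1,\dots,\tau_r)$.

\emph{(iii) implies (ii).} By Lemma~\ref{lem:bauer}, some
$\bm D\bm C(1,\bm\tau)\bm D$ has condition number $\kappa$. Let
$x_1<\dots<x_{r+1}$ be its eigenvalues. By Lemma~\ref{lem:cauchy}(b), some
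matrix $\bm D'^2\bm C(\bm x)$ has the eigenvalues $1,\tau_1,\dots,\tau_r$. Let
$\bm\nu>0$ be its Perron vector, and put $G(s)=\sum_l\nu_l/(s+x_l)$. The
eigenvalue equation says that $\bm D'^2=\diag(\nu_l/G(x_l))$. Now apply
Lemma~\ref{lem:build} to the $r$ zeros of $G$.

\emph{(i) implies (iii).} The $\tau_j$ are the eigenvalues of $\bm P$. They are
positive and distinct by Lemma~\ref{lem:cauchy}, and less than one by
Lemma~\ref{lem:omega}. It remains to bound $\kappa$.

The function $(1-t)/(1+t)=2/(1+t)-1$ reverses the order of positive definite
matrices, and $(1-\omega(y))/(1+\omega(y))=(y+\alpha\beta/y)/(\alpha+\beta)$.
With $\bm Y=\diag(\bs)$, Lemma~\ref{lem:omega} therefore gives
\[
\bm Y+\alpha\beta\,\bm Y^{-1}\le(\alpha+\beta)(\bm I-\bm P)(\bm I+\bm P)^{-1}.
\]
Pass to an eigenbasis of $\bm P$ as in Lemma~\ref{lem:cauchy}(b). Then $\bm Y$
becomes $\bm T_0=\bm D_0\bm C(\bm\tau)\bm D_0$, with $\bm D_0$ positive
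diagonal, and the inequality becomes
\begin{equation}\label{key}
\bm V(\bm T_0+\alpha\beta\,\bm T_0^{-1})\bm V\le(\alpha+\beta)\bm I,\qquad
\bm V=\diag\Bigl(\frac{1+\tau_j}{1-\tau_j}\Bigr)^{1/2}.
\end{equation}

We now add one row and column, in a way suggested by Glover's all-pass formulas
\cite{Glover}. For $\eta>0$, let
\[
\bm T(\eta)=\bm D\,\bm C(1,\bm\tau)\,\bm D,\qquad\bm D=\diag(\eta,\bm V\bm D_0).
\]
The trailing $r\times r$ block of $\bm T(\eta)$ is $\bm V\bm T_0\bm V$. Because
\[
\frac1{\tau_i+\tau_j}-\frac2{(1+\tau_i)(1+\tau_j)}
=\frac{1-\tau_i}{1+\tau_i}\cdot\frac1{\tau_i+\tau_j}\cdot\frac{1-\tau_j}{1+\tau_j},
\]
the Schur complement of its leading entry is $\bm V^{-1}\bm T_0\bm V^{-1}$. The
trailing block of $\bm T(\eta)^{-1}$ is thus $\bm V\bm T_0^{-1}\bm V$. By
\eqref{key}, the matrix
\[
(\alpha+\beta)\bm I-\bm T(\eta)-\alpha\beta\,\bm T(\eta)^{-1}
\]
has a positive semidefinite block of codimension one. So it has at most one
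negative eigenvalue. Its eigenvalues are $(t-\alpha)(\beta-t)/t$, where $t>0$
runs through the eigenvalues of $\bm T(\eta)$. Hence at most one eigenvalue of
$\bm T(\eta)$ lies outside $[\alpha,\beta]$.

The open sets $\{\eta:\lambda_{\min}(\bm T(\eta))<\alpha\}$ and
$\{\eta:\lambda_{\max}(\bm T(\eta))>\beta\}$ are therefore disjoint. Both are
nonempty, since the leading entry of $\bm T(\eta)$ is $\eta^2/2$. They cannot
cover the connected set $(0,\infty)$. For an $\eta$ in neither set,
Lemma~\ref{lem:bauer} gives
$\kappa=\beta/\alpha\ge\cond(\bm T(\eta))\ge\kappa_*$. \hfill$\Box$

\medskip\noindent\textbf{Proof of Corollary \ref{cor:zol}.}
(a) By Theorem~\ref{thm:main} and Lemma~\ref{lem:bauer}, some
$\bm T=\bm D\bm C(\rho_0,\dots,\rho_r)\bm D$ has its spectrum in $[1,\kappa]$.
With $\bm\Sigma=\diag(\rho_0,\dots,\rho_r)$, the matrix
$\bm T\bm\Sigma+\bm\Sigma\bm T$ has rank one. For symmetric $\bm T$ with
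spectrum in $[1,\kappa]$, this implies that singular values of $\bm\Sigma$ that
are $j$ places apart have ratio at most $Z_j(\kappa)$
\cite[Theorem~2.1]{BT}.

(b) The upper bound is (a) with $i=0$. For $j=r$, let $\bs$ be Zolotarev's
optimal shifts. His extremal function equioscillates \cite{Akh}: there are points
$1=x_1<s_1<x_2<\dots<s_r<x_{r+1}=\kappa$ with $B(x_l)^2=Z_r(\kappa)$. By this
interlacing, $G=q/X$ has positive residues, so Lemma~\ref{lem:build} applies.
The polynomial $u(s)=q(-s)$ solves \eqref{eig} with $\tau=Z_r(\kappa)$. The
corresponding eigenvector $v_l=q(x_l)/X'(-x_l)$ alternates in sign. By
Lemma~\ref{lem:cauchy}(a), $\bm S\bm N^{-1}\bm S$ has positive entries for
$\bm S=\diag((-1)^l)$. So $\pm\bm S\bm v$ is its Perron vector, and $\tau$ is
the least eigenvalue of $\bm N$. Thus $\rho_r=2Z_r(\kappa)$.

For $j<r$, take $1<\kappa'<\kappa$. The case just proved, applied in order $j$,
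gives a list with $\rho_j=2Z_j(\kappa')$ and $\kappa_*\le\kappa'$. If we append
an entry $\varepsilon$ to a list, the new matrix \eqref{kstar} tends to
$\diag(\bm M,1)$ as $\varepsilon\to0$. We can therefore append $r-j$ entries,
all less than one, and keep $\kappa_*<\kappa$. Apply Theorem~\ref{thm:main} and
let $\kappa'\to\kappa$.

(c) By Lemma~\ref{lem:jac}(c), index $j$ requires $\rho_j>1$, and hence
$Z_j(\kappa)>1/2$. Conversely, if $Z_j(\kappa)>1/2$, the lists in (b) have
exactly $j$ entries greater than one when $\kappa'$ is near $\kappa$. The
formula for $\mathfrak m(Z_j)$ turns this condition into the stated one, and
$\mathfrak m(1/2)/\pi^2=0.2036\ldots$ \hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:global}.}
We place $r$ pairs of poles at widely separated scales. Fix a closed cube
$\mathcal Q$ centered at $\bm\rho=(\rho_1,\dots,\rho_r)$ and contained in
$\{1>t_1>\dots>t_r>0\}$. For $\bm t\in\mathcal Q$, define $\xi_i>1$ and $h_i$ by
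\[
a_i=\xi_i+\frac1{\xi_i}=\frac{2(2+t_i)}{2-t_i}\in(2,6),\qquad
h_i(u)=\frac{u+1}{u^2+a_iu+1}.
\]
Then $(\xi_i-1)^2/(\xi_i+1)^2=t_i/2$. For small $\varepsilon>0$, put
$s_i=\varepsilon^{-2i}$ and
\[
G(s)=\varepsilon^{-r}\prod_{i=1}^r\frac{s+s_i}{(s+s_i\xi_i)(s+s_i/\xi_i)}\ \prod_{i=1}^{r-1}(s+s_i/\varepsilon).
\]
The zeros and poles of $G$ interlace. Lemma~\ref{lem:build}(a) thus gives an
\SSS\ system $H$ of order $2r$ with fixed point $\bs$. As $\varepsilon\to0$,
\begin{equation}\label{limit}
s_i^{1/2}G(s_iu)/h_i(u)\to1,
\end{equation}
uniformly for $\bm t\in\mathcal Q$ and for $u$ in compact subsets of
$\mathbb C\setminus\{0\}$.

\emph{The factors.} By \eqref{limit}, $g_i/s_i\to-h_i(1)/h_i'(-1)=t_i$. Hence
$2\bm P\to\diag(\bm t)$. The ordered list $\bm\rho_\varepsilon(\bm t)$ of
factors is continuous in $\bm t$ and tends to $\bm t$ uniformly on $\mathcal Q$.
Apply Brouwer's theorem to
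$\bm t\mapsto\bm t-\bm\rho_\varepsilon(\bm t)+\bm\rho$. For small $\varepsilon$
it gives $\bm t(\varepsilon)\in\mathcal Q$ with
$\bm\rho_\varepsilon(\bm t(\varepsilon))=\bm\rho$, and necessarily
$\bm t(\varepsilon)\to\bm\rho$. We use these parameters from now on. All limits
below are evaluated at $\bm t=\bm\rho$.

\emph{The limit problems.} At the $i$th pair of poles, $B^2\to t_i/2$. The
residues of $H$ there, divided by $s_i^{1/2}$, thus tend to those of
$H_i=(2/t_i)h_i$. Let $\Phi_i$ denote the function \eqref{Phi} for $H_i$, with
any number of shifts. We have $\|h_i\|^2=1/a_i<1/2$. For one shift $u$,
\[
\Phi_i(u)=\|H_i\|^2-2uH_i(u)^2=\frac4{t_i^2}\Bigl(\frac1{a_i}-\frac{2v^2}{(v^2+a_i-2)^2}\Bigr),
\qquad v=u^{1/2}+u^{-1/2}\ge2 .
\]
As $a_i<6$, the right side has positive derivative in $v$ on $[2,\infty)$. So
$u=1$ is the only minimizer, $\Phi_i''(1)>0$, and $\Phi_i(1)=1/a_i$. With no
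shift, the value $\|H_i\|^2$ exceeds $1/a_i$ by $(2-t_i)^2/(2t_i^2)>1/2$.
Consequently,
\begin{equation}\label{cases}
\Phi_i-\frac1{a_i}\quad\text{is}\quad
\begin{cases}
>1/2&\text{with no shift},\\
\ge0&\text{with one shift, with equality only at }u=1,\\
>-1/2&\text{with two or more shifts}.
\end{cases}
\end{equation}

\emph{Global optimality.} Suppose that, along a sequence $\varepsilon\to0$,
there are global minimizers with shifts $\hat\bs\ne\bs$. These shifts are
positive by Proposition~\ref{prop:classical}. Pass to a subsequence along which
every ratio $\hat s_k/s_i$ converges in $[0,\infty]$. Let $k_i$ be the number of
$k$ for which the limit is finite and positive. Then $\sum_ik_i\le r$.

In \eqref{Phi} we have $|\hat B|\le1$, so the terms that couple different pairs
of poles are $O(\varepsilon)$. At the $i$th pair, the factors of $\hat B$ from
the other $r-k_i$ shifts tend to a common constant $\pm1$. Thus
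$\Phi(\hat\bs)\to\sum_i\Phi_i$, where $\Phi_i$ is evaluated at the $k_i$
limiting ratios. In the same way, $\Phi(\bs)\to\sum_i1/a_i$.

There are at least as many indices with $k_i=0$ as with $k_i\ge2$. Since
$\Phi(\hat\bs)\le\Phi(\bs)$, \eqref{cases} forces $k_i=1$ and
$\hat s_i/s_i\to1$ for every $i$. In the variables $u_i=\hat s_i/s_i$, the
function $\Phi$ tends to $\sum_i\Phi_i(u_i)$ in $C^2$ near $(1,\dots,1)$. For
small $\varepsilon$ it is therefore strictly convex on a fixed neighborhood of
that point. It cannot have both $\bs$ and $\hat\bs$ as critical points there,
which is a contradiction. \hfill$\Box$

\begin{rem}\label{rem:deg}
The endpoint $\rho_1=1$ also occurs at a global minimizer. Take $r=1$ and
$H(s)=(s+1)/(s^2+6s+1)$. The formula for $\Phi_i(u)$, with $a_i=6$, shows that
$s=1$ is the unique optimal shift. Here
\[
\lambda(s)=-\frac{H(s)}{H'(s)}-s=s-\frac{(s-1)^3}{s^2+2s+5},
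\]
so from a nearby start the error after $k$ steps is asymptotic to $2k^{-1/2}$ in
modulus. The minimizer attracts, as asserted in \cite{FBG}, but not linearly.
\end{rem}

\begin{rem}
Corollary~\ref{cor:zol} also limits the relaxed iteration of Krajewski and Viaro
(see \cite[Section~3.3]{BDG}). With a constant parameter $\eta$, its Jacobian is
similar to $(1-\eta)\bm I+\eta\bm J$. If $r\ge2$ and $\rho_1<1$, the spectral
radius of this matrix is, for every real $\eta$, at least
\[
\frac{\rho_1-\rho_r}{2-\rho_1-\rho_r}\ge\bigl(1-Z_{r-1}(\kappa)\bigr)\frac{\rho_1}{2-\rho_1}.
\]
\end{rem}

\section{A Lower Bound for Every System}

Theorem~\ref{thm:main} lets the system vary. For a given system, the factors are
determined by its Hankel singular values $\sigma_1>\dots>\sigma_n$, up to
constants that depend only on $\kappa$. Recall that the $\sigma_k$ are the
eigenvalues of the Gramian $[\sqrt{\mu_l\mu_m}/(x_l+x_m)]$.

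\begin{thm}\label{thm:hankel}
Let $H$ be \SSS\ with condition number $\kappa$. At every fixed point of order
$r$, and for $j=1,\dots,r$,
\begin{equation}\label{twosided}
\frac4{1+\kappa}\cdot\frac{\sigma_{r+1}+\dots+\sigma_n}{\sigma_{r+1-j}}
\ \le\ \rho_j\ \le\ 18(1+\kappa)\,\frac{\sigma_{r+1}}{\sigma_{r+1-j}} .
\end{equation}
For no $r$, $j$ and $\kappa>1$ can the constant $4/(1+\kappa)$ be increased,
even if only systems of order $r+1$ and global minimizers are considered. The
constant on the right must grow linearly in $\kappa$, already for $r=1$.
\end{thm}

We first compare the factors with the Hankel singular values
$\tilde\sigma_1>\dots>\tilde\sigma_r$ of the reduced model.

\begin{lemma}\label{lem:compare}
At a fixed point,
\begin{gather}
\frac{2G(s_r)}{\tilde\sigma_{r+1-j}}\le\rho_j\le\frac{2G(s_1)}{\tilde\sigma_{r+1-j}},\label{ostr}\\
\tilde\sigma_k\le\sigma_k\quad(k\le r),\qquad
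\frac{G(0)}2=\sum_{k\le r}(\sigma_k-\tilde\sigma_k)+\sum_{k>r}\sigma_k .\label{trace}
\end{gather}
\end{lemma}

\begin{proof}
The Gramian of $H$ is $\bm E\bm E^*$, where $\bm Ef=(\sqrt{\mu_l}f(x_l))_l$ for
$f\in\Htwo$. So the $\sigma_k$ are the max--min values of the quotient
$\int f^2\dmu/\|f\|^2$ on $\Htwo$. For $f=\sum_ic_if_i\in\K$,
Lemma~\ref{lem:jac}(a) gives
\[
\|f\|^2=\bm c^T\bm C(\bs)\bm c,\qquad
\int f^2\dmu=\bm c^T\bm W\bm c=\sum_iw_i\delta_i^2f(s_i)^2 .
\]
The last sum is the corresponding quadratic form for $H_r$, and it depends only
on the projection of $f$ onto $\K$. Hence the $\tilde\sigma_k$ are the max--min
values of the same quotient restricted to $\K$. This shows that
$\tilde\sigma_k\le\sigma_k$, and that $\bm W^{-1/2}\bm C(\bs)\bm W^{-1/2}$ has
the eigenvalues $1/\tilde\sigma_k$.

Multiplying this matrix on both sides by $\diag(G(s_i))^{1/2}$ gives $\bm P$.
Since $G$ decreases on $[0,\infty)$, the max--min principle yields \eqref{ostr}.
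Finally, the traces of the two Gramians are $H(0)/2$ and $H_r(0)/2$, and
$H(0)-H_r(0)=B(0)^2G(0)=G(0)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:hankel}.}
Put $k=r+1-j$ and $\beta=x_n$. For $x\ge x_1$ we have
$1/(x+\beta)\ge1/((1+\kappa)x)$, so
\begin{equation}\label{harnack}
G(s_r)\ge G(\beta)\ge\frac{G(0)}{1+\kappa}.
\end{equation}
The lower bound in \eqref{twosided} follows from \eqref{ostr}, \eqref{trace} and
\eqref{harnack}.

For the upper bound, \eqref{trace} gives $\sigma_k\le\tilde\sigma_k+G(0)/2$.
Together with $\rho_j<2$, \eqref{ostr} and \eqref{harnack}, this yields
\[
\rho_j\sigma_k\le3G(0)\le3(1+\kappa)G(\beta).
\]
It remains to show that $G(\beta)\le6\sigma_{r+1}$. Consider the functions
$f=(u+\gamma B)/(s+\beta)$ with $u\in\K$ and $\gamma\in\mathbb R$. They form a
space of dimension $r+1$. We have $\int B^2\dmu\ge\beta G(\beta)$, and
$\tilde\sigma_r\ge G(\beta)$ by \eqref{ostr} and $\rho_1<2$. Using \eqref{fix},
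we obtain
\[
\int f^2\dmu\ge\frac1{4\beta^2}\Bigl(\int u^2\dmu+\gamma^2\int B^2\dmu\Bigr)
\ge\frac{G(\beta)}{4\beta^2}\bigl(\|u\|^2+\beta\gamma^2\bigr).
\]
On the other hand,
\[
\|f\|^2\le\Bigl(\frac{\|u\|}\beta+\frac{|\gamma|}{\sqrt{2\beta}}\Bigr)^2
\le\frac3{2\beta^2}\bigl(\|u\|^2+\beta\gamma^2\bigr).
\]
The max--min principle gives $\sigma_{r+1}\ge G(\beta)/6$.

\emph{Sharpness of the lower bound.} Fix $1<y_1<\dots<y_r=\kappa$, and let
\[
H(s)=\frac\varepsilon{s+1}+H_0(s),\qquad H_0(s)=\sum_{i=1}^r\frac1{s+y_i},\qquad
\theta=\prod_{i=1}^r\Bigl(\frac{y_i-1}{y_i+1}\Bigr)^2 .
\]
At $\varepsilon=0$, the orthogonal polynomial in
Proposition~\ref{prop:classical}(a) is $\prod_i(x-y_i)$ for all shifts. The
linear system that defines it is uniformly nonsingular for shifts in
$[1,\kappa]^r$. So every fixed point, and in particular every global minimizer,
has $\bs=\bm y+O(\varepsilon)$. Then $B(y_i)=O(\varepsilon)$, and for $s\ge0$,
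\[
G(s)=\frac{\varepsilon\theta}{s+1}+O(\varepsilon^2).
\]
For $k\le r$, both $\sigma_k$ and, by \eqref{trace}, $\tilde\sigma_k$ tend to
the $k$th Hankel singular value of $H_0$. By Cauchy's determinant formula, the
Gramian of $H$ has determinant $(\varepsilon\theta/2)\det\bm C(\bm y)$. Hence
$\sigma_{r+1}\sim\varepsilon\theta/2$. Now \eqref{ostr} gives
\[
\limsup_{\varepsilon\to0}\ \rho_j\,\frac{\sigma_{r+1-j}}{\sigma_{r+1}}\le\frac4{1+y_1},
\]
and $y_1$ can be taken as close to $\kappa$ as we wish.

\emph{Growth of the upper constant.} For $\kappa>2$, apply
Lemma~\ref{lem:build}(a) with $r=1$ to
$G(s)=(s+\kappa/2)/((s+1)(s+\kappa))$. As $\kappa\to\infty$, we find
$\rho_1=g_1/s_1\to2/3$, $\mu_1\to1/2$ and $\mu_2\to9/2$. The trace and
determinant of the Gramian then give $\sigma_1\to1/4$ and
$\sigma_2\sim9/(4\kappa)$. So $\rho_1\sigma_1/\sigma_2\sim2\kappa/27$.
\hfill$\Box$

\end{document}
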